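\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Tr}{T_{\mathrm{rand}}}
\newcommand{\Ts}{T_{\mathrm{sel}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{How much can a stable learning rate accelerate stochastic gradient descent on least squares?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SGD-G2 algorithm of Ayadi and Turinici drives the learning rate towards the largest value that does not increase the gradient norm of the current mini-batch. We study the best convergence that any rule obeying this criterion can reach, on consistent least squares problems with condition number $\kappa$ and $N\ge3$ fixed, uniformly sampled batches of size $M\ge2$. If each batch Hessian is a multiple of an orthogonal projector, as in the block Kaczmarz method, the worst-case number of iterations needed to halve the distance to the solution is $\min\{\kappa,N\sqrt{M\kappa}\}$, up to absolute constants. It becomes $\min\{\kappa,\sqrt{NM\kappa}\}$ if the rule also selects the batches. The rules that attain these bounds know the whole problem and are not computationally efficient. Without the projector assumption, an example in dimension three shows that in the worst case no stable rule gains more than a constant factor over a fixed learning rate.
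\end{abstract}

\section{Introduction and related literature}

The speed of stochastic gradient descent (SGD) depends heavily on its learning rate, and several procedures set this rate after looking at the current mini-batch. Examples are the stochastic line search \cite{vaswani}, the stochastic Polyak step \cite{loizou} and the SGD-G2 algorithm \cite{at}. The last of these compares the Euler and Heun schemes on one batch and arrives at a stability criterion: a step must not increase the norm of the batch gradient. It then moves the learning rate towards the largest value that the criterion allows. The choice is supported in \cite{at} by experiments, and no rate of convergence to the minimizer is given. A rule that plans several steps ahead might do much better within the same criterion.

For least squares the question is related to over-relaxation. When the batch Hessians are projectors, SGD is the randomized block Kaczmarz method \cite{sv,nt,gr}, and the criterion confines the relaxation factor to $[0,2]$. With condition number $\kappa$ and $N$ batches, the plain method halves the error in $O(\kappa)$ iterations, and momentum reduces this to $O(\sqrt{N\kappa})$ \cite{lw,ghrs}. For two blocks, relaxation alone gives a square-root rate. This goes back to Young \cite{young}, and the works closest to ours are its versions for alternating projections \cite{fg} and block gradient descent \cite{py}. For more blocks, reflections have been combined with an averaging of the iterates \cite{steinerberger,shao}. Gradient descent can also be accelerated by steps longer than the classical stability limit \cite{ap}. We know of no earlier work that determines the best rate under the criterion as a function of the number and the size of the batches.

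We find this rate for projector Hessians, with $N\ge3$ batches of size $M\ge2$. Acceleration begins when $\kappa$ is of order $N^2M$. From there on, stable learning rates achieve a square-root rate on every such problem, but their worst case exceeds the momentum bound by a factor of order $\sqrt{NM}$, the square root of the size of the data set. We also show that the acceleration can disappear when a batch has two distinct nonzero curvatures, at any fixed ratio however close to one.

Section \ref{sec:notations} defines the problem. The results are stated and proved in section \ref{sec:theory}, and section \ref{sec:discussion} discusses their scope.

\section{Notations}\label{sec:notations}

The data are split once and for all into $N$ mini-batches of at most $M$ samples. We suppose that some $X^{opt}\in\R^d$ fits all the data, and we place the origin at this point. The least squares loss of batch $i$ is then
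\[
f_i(X)=\tfrac12\langle A_iX,X\rangle ,
\]
with $A_i$ symmetric. We denote by $\Qcal(N,M,\kappa)$ the set of problems, in any dimension, such that
\begin{equation}\label{eq:class}
0\preceq A_i\preceq I,\qquad \operatorname{rank}A_i\le M,\qquad \frac1N\sum_{i=1}^NA_i\succeq\frac1\kappa I .
\end{equation}
These conditions force $d\le NM$. A batch is \emph{isotropic} if $A_i=L_iP_i$, where $P_i$ is an orthogonal projector and $0<L_i\le1$. The problems with only isotropic batches form the class $\Pcal(N,M,\kappa)$. Batches of size one are always isotropic, and so are batches whose samples have been orthonormalized.

The SGD iterates are
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n-h_n\nabla f_{\gamma_n}(X_n),\qquad h_n\ge0 .
\end{equation}
Unless stated otherwise, the $\gamma_n$ are independent and uniform on $\{1,\dots,N\}$.

\subsection{The best stable learning rate: the principle}

Following \cite{at}, we call the step \eqref{eq:sgd} \emph{stable} if
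\begin{equation}\label{eq:stable}
\|\nabla f_{\gamma_n}(X_{n+1})\|\le\|\nabla f_{\gamma_n}(X_n)\| .
\end{equation}
When $g=A_{\gamma_n}X_n$ is not zero, this is equivalent to
\begin{equation}\label{eq:hopt}
h_n\le h_n^{opt}:=\frac{2\langle A_{\gamma_n}g,g\rangle}{\|A_{\gamma_n}g\|^2}.
\end{equation}
On quadratic losses SGD-G2 computes $h_n^{opt}$ exactly, and both branches of its update apply a learning rate that is at most $h_n^{opt}$. All its steps are therefore stable.

For an isotropic batch, put $R_i=I-2P_i$ and $Q_i=I-P_i$. The stable steps are exactly the maps
\begin{equation}\label{eq:convex}
I-\omega P_i=\Big(1-\frac\omega2\Big)I+\frac\omega2R_i,\qquad \omega=hL_i\in[0,2].
\end{equation}
These are also the steps that do not increase $f_i$, so they include those of the Armijo line search and the Polyak step $f_i/\|\nabla f_i\|^2$.

A \emph{stable rule} is any way of choosing the $h_n$ so that \eqref{eq:stable} holds. It may use the whole problem, the point $X_0$, the batches $\gamma_0,\dots,\gamma_n$ and its own randomness. Let $\Tr(N,M,\kappa)$ be the least $n$ such that, for every problem in $\Pcal(N,M,\kappa)$ and every $X_0$, some stable rule gives
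\[
\E\|X_n\|\le\tfrac12\|X_0\| .
\]
Define $\Ts(N,M,\kappa)$ in the same way for rules that select $\gamma_n$ as well. We compute these two numbers in sections \ref{sec:main}--\ref{sec:algo}, and we turn to the larger class $\Qcal$ in section \ref{sec:aniso}.

\section{Theoretical results}\label{sec:theory}

\subsection{Complexity for isotropic batches}\label{sec:main}

\begin{theorem}[Optimal speed of stable rules]\label{thm:main}
Let $N\ge3$ and $\kappa\ge1$. For $M\ge2$,
\begin{equation}\label{eq:rand}
\tfrac1{120}\min\{\kappa,N\sqrt{M\kappa}\}\le\Tr(N,M,\kappa)\le900\min\{\kappa,N\sqrt{M\kappa}\}.
\end{equation}
For $M=1$ the upper bound still holds, and $\Tr(N,1,\kappa)\ge\frac1{120}\min\{\kappa,N^2\}$. For all $M\ge1$,
\begin{equation}\label{eq:sel}
\tfrac1{120}\min\{\kappa,\sqrt{NM\kappa}\}\le\Ts(N,M,\kappa)\le900\min\{\kappa,\sqrt{NM\kappa}\}.
\end{equation}
\end{theorem}

In particular, along any sequence of parameters with $N\ge3$ and $M\ge1$, the ratio $\Tr/\kappa$ tends to zero if and only if $\kappa/(N^2M)$ tends to infinity.

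\subsection{Choice of the slow problems}

The lower bounds come from a bottleneck. The idea is that of the conductance bound for lifted Markov chains \cite{clp}, which shows that some chains cannot be accelerated. To cover the accelerated regime as well, we let planar vectors pass through the bottleneck and turn each of them by a small angle.

\medskip
\noindent{\bf Proof of the lower bounds:}
Suppose first that $\kappa<8N$, and let $d=\max\{1,\lfloor\kappa/8\rfloor\}$. Take for the $A_i$ the projectors on the coordinate axes of $\R^d$, each repeated at least $\lfloor N/d\rfloor$ times. Their mean is $I$ if $d=1$ and at least $I/(2d)$ otherwise, so \eqref{eq:class} holds. From $X_0=(1,\dots,1)$ we always have $\|X_n\|^2\ge d-n$. Halving thus takes at least $3d/4\ge3\kappa/64$ iterations, which proves all three lower bounds. From now on $\kappa\ge8N$.

Let $K=2^k\le\kappa/(8N)$, with $k\ge0$. Consider the tree with $K$ vertices on levels $0,\dots,k$, in which the root $o$ has one child (if $k\ge1$) and each vertex on levels $1,\dots,k-1$ has two. A parameter $x$ consists of a vector $x_v\in\R^2$ at every vertex $v$. Define $\alpha\in(0,\pi/4)$ and two unit vectors by
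\[
\sin^2\alpha=\frac{NK}{\kappa}\le\frac18,\qquad \nu_\pm=(\pm\sin\alpha,\cos\alpha).
\]
We use $K+1$ orthogonal projectors, called \emph{pieces}:
\begin{itemize}
\item for each edge $\{u,v\}$, the projector of rank two with quadratic form $\frac12\|x_u-x_v\|^2$, whose reflection exchanges $x_u$ and $x_v$;
\item two \emph{loops} at the root, of rank one, with quadratic forms $\langle\nu_\pm,x_o\rangle^2$.
\end{itemize}
Each vertex meets at most three pieces. Going down from the root, we can colour the pieces with three colours so that pieces of one colour share no vertex. Any sum of pieces of one colour is then a projector, and its reflection is the product of theirs.

\begin{lemma}\label{lem:tree}
The sum $S$ of all pieces satisfies $S\succeq(N/\kappa)I$. Suppose that each $A_i$ is a sum of distinct pieces of one colour, and that $X_0$ equals $(1,0)$ at every vertex. Then after $n$ stable steps, of which $J$ use a batch containing a loop,
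\begin{equation}\label{eq:progress}
\langle X_n,X_0\rangle\ge K-3J\sin\alpha .
\end{equation}
\end{lemma}

\noindent{\bf Proof:}
Let $z_j^2$ be the mean of $\|x_v\|^2$ over level $j$. Let $\Ecal_j$ be the sum of $\|x_u-x_v\|^2$ over the $2^{j-1}$ edges between levels $j-1$ and $j$, and put $\Ecal=\sum_j\Ecal_j$. The triangle inequality gives $z_j\le z_{j-1}+(2^{1-j}\Ecal_j)^{1/2}$. By Cauchy--Schwarz, $z_j\le\|x_o\|+\sqrt{2\Ecal}$ for all $j$, so
\begin{equation}\label{eq:hardy}
\|x\|^2\le K\,(2\|x_o\|^2+4\Ecal).
\end{equation}
Since $\sin^2\alpha\le1/8$, it follows that
\[
\langle Sx,x\rangle\ge2\sin^2\!\alpha\,\|x_o\|^2+\frac\Ecal2\ge\frac{\sin^2\alpha}{K}\|x\|^2=\frac N\kappa\|x\|^2 .
\]

Now fix the batches and the learning rates. By \eqref{eq:convex}, $X_n$ is a convex combination of points $x$, each obtained by applying to $X_0$ a subsequence of $R_{\gamma_0},\dots,R_{\gamma_{n-1}}$. Such a point has a unit vector $(\cos\varphi_v,\sin\varphi_v)$ at each vertex, and all the angles are zero at the start. An edge exchanges two angles, while a loop replaces $\varphi_o$ by $\mp2\alpha-\varphi_o$. Hence $\sum_v|\varphi_v|\le2\alpha J\le3J\sin\alpha$, and
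\[
\langle x,X_0\rangle=\sum_v\cos\varphi_v\ge K-3J\sin\alpha .
\]
Taking the convex combination gives \eqref{eq:progress}. \hfill$\square$

\medskip
It remains to distribute the pieces among the batches. Each piece is used exactly once, and $A_i=0$ for a batch that receives none. Put $b=\lfloor N/3\rfloor\ge N/5$.

\emph{Random batches, $M\ge2$.} Take for $K$ the largest power of two not exceeding $\min\{\kappa/(8N),2b\lfloor M/2\rfloor\}$. Then $K\ge\frac1{16}\min\{\kappa/N,NM\}$. A colour has at most $\lceil K/2\rceil\le b\lfloor M/2\rfloor$ pieces, so it fits in $b$ batches of rank at most $M$. By lemma \ref{lem:tree}, the problem belongs to $\Pcal(N,M,\kappa)$. Two batches contain a loop, so $\E J=2n/N$. As $\|X_0\|^2=K$,
\[
\frac{\E\|X_n\|}{\|X_0\|}\ge1-\frac{6n\sin\alpha}{NK}.
\]
Halving requires $n\ge\frac1{12}\sqrt{NK\kappa}\ge\frac1{48}\min\{\kappa,N\sqrt{M\kappa}\}$.

\emph{Selected batches, $M\ge1$.} Take for $K$ the largest power of two not exceeding $\min\{\kappa/(8N),M\}$, and form the direct sum of $b$ copies of the tree. Each colour of each copy is one batch. Its rank is the number of vertices it covers, which is at most $K\le M$. Summing \eqref{eq:progress} over the copies gives $\langle X_n,X_0\rangle\ge bK-3n\sin\alpha$, where now $\|X_0\|^2=bK$. Halving requires
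\[
n\ge\frac{bK}{6\sin\alpha}\ge\tfrac1{30}\sqrt{NK\kappa}\ge\tfrac1{120}\min\{\kappa,\sqrt{NM\kappa}\}.
\]

\emph{Random batches, $M=1$.} Take for $K$ the largest power of two not exceeding $\min\{\kappa/(8N),N\}$. Use scalars $x_v$ and a single loop, with quadratic form $x_o^2$. There are $K$ pieces of rank one, and each is a batch. From \eqref{eq:hardy} we get $S\succeq I/(8K)\succeq(N/\kappa)I$. The loop changes one sign, so for $X_0=(1,\dots,1)$ the argument of lemma \ref{lem:tree} gives $\langle X_n,X_0\rangle\ge K-2J$, with $\E J=n/N$. Halving requires $n\ge NK/4\ge\frac1{64}\min\{\kappa,N^2\}$. \hfill$\square$

\subsection{Rationale for the accelerated rule}

On every problem of $\Qcal(N,M,\kappa)$ the constant learning rate $h=1$ is stable. Since $(I-A_i)^2\preceq I-A_i$, it gives the classical estimate
\begin{equation}\label{eq:plain}
\E\|X_n\|^2\le(1-1/\kappa)^n\|X_0\|^2 .
\end{equation}
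Thus $\Ts\le\Tr\le3\kappa$, and it remains to prove the square-root bounds when $\kappa\ge N$. We fix a problem in $\Pcal(N,M,\kappa)$ and a point $X_0\ne0$. Stable steps are invariant under scaling, so we may suppose that
\begin{equation}\label{eq:scale}
\|X_0\|=80\sqrt{NM}.
\end{equation}

The plan is to blur $X_0$ with Gaussian noise and to run a Markov chain, made mostly of reflections, that brings it close to the origin in $O(\kappa)$ rounds. Because of the blur, the probability flowing from $y$ to $R_iy$ almost cancels the probability flowing back. Only the difference has to be carried by SGD steps. Saving moves by a random perturbation is the idea of the lazy leader algorithm of Kalai and Vempala \cite{kv}. Bounding the distance travelled in terms of time and entropy follows Varopoulos \cite{varopoulos} and Carne \cite{carne}.

Below, $\xi$ always denotes a fresh standard Gaussian vector of $\R^d$. The \emph{reference chain} starts from $Y_0=X_0+\xi$. In one round it moves from $y$ to
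\begin{equation}\label{eq:chain}
\begin{cases}
R_iy&\text{with probability }1/(4N)\text{ for each }i\quad\text{(a reflection)},\\
Q_iy+P_i\xi&\text{with probability }1/(2\kappa)\text{ for each }i\quad\text{(a refresh)},
\end{cases}
\end{equation}
and otherwise it stays at $y$. Every move preserves the standard Gaussian law, whose density we call $\mu$. Given the moves, $Y_k$ is Gaussian with covariance $I$ and mean $Z_k$, where $Z_0=X_0$ and $Z_k$ follows \eqref{eq:chain} with $\xi=0$. In particular, the density $\rho_k$ of $Y_k$ is a finite Gaussian mixture.

\begin{lemma}\label{lem:decay}
For all $k\ge0$, $\E\|Z_k\|^2\le\frac43e^{-k/(4\kappa)}\|X_0\|^2$.
\end{lemma}

\noindent{\bf Proof:}
Let $H=\frac1N\sum_iP_i\succeq I/\kappa$ and $U(z)=\langle H^{-1}z,z\rangle$. From $P_i\preceq NH$ we get $\|P_iH^{-1/2}\|^2\le N$, and hence $P_iH^{-1}P_i\preceq NP_i$. Therefore
\[
\frac1N\sum_iU(z-\omega P_iz)-U(z)\le-2\omega\|z\|^2+\omega^2N\langle Hz,z\rangle .
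\]
The chain uses $\omega=2$ with probability $1/4$ and $\omega=1$ with probability $N/(2\kappa)\le1/2$. For one round $z\mapsto z'$ this gives
\begin{align*}
\E U(z')-U(z)&\le-\|z\|^2+\tfrac32N\langle Hz,z\rangle,\\
\E\|z'\|^2-\|z\|^2&=-\tfrac{N}{2\kappa}\langle Hz,z\rangle .
\end{align*}
The function $V(z)=U(z)+3\kappa\|z\|^2$ lies between $3\kappa\|z\|^2$ and $4\kappa\|z\|^2$. It satisfies $\E V(z')\le V(z)-\|z\|^2\le(1-\frac1{4\kappa})V(z)$, and the claim follows. \hfill$\square$

\subsection{Update policy}

Define
\[
q_{k,i}(y)=\max\Big\{0,\;1-\frac{\rho_k(R_iy)}{\rho_k(y)}\Big\}.
\]
The \emph{thinned chain} is the chain \eqref{eq:chain} in which the probability of reflection $i$ at round $k$ is lowered to $q_{k,i}(y)/(4N)$. Its initial law and its refresh probabilities are unchanged.

\begin{lemma}\label{lem:thin}
The thinned chain $(Y_k)$ also has density $\rho_k$ at every round $k$, and
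\begin{equation}\label{eq:budget}
\sum_{k\ge0}\sum_{i=1}^N\E\,q_{k,i}(Y_k)^2\le4N\|X_0\|^2 .
\end{equation}
\end{lemma}

\noindent{\bf Proof:}
Run one round of each chain from the density $\rho_k$. The resulting expectations of a bounded function $\phi$ differ by
\[
\frac1{4N}\sum_i\int\min\{\rho_k(y),\rho_k(R_iy)\}\,\big(\phi(R_iy)-\phi(y)\big)\,dy .
\]
Each integrand is odd under the isometry $R_i$, so the difference is zero. The first claim follows by induction.

For the second, let $D(\rho)=\int\rho\log(\rho/\mu)\ge0$, so that $D(\rho_0)=\|X_0\|^2/2$. Fix $k$ and write $\rho=\rho_k$ and $\bar\rho_i=(\rho+\rho\circ R_i)/2$. Then
\[
\rho_{k+1}=\frac1{2N}\sum_i\bar\rho_i+\frac12\tilde\rho ,
\]
where $\tilde\rho$ is the image of $\rho$ under the kernel that performs each refresh with probability $1/\kappa$. This kernel preserves $\mu$, so $D(\tilde\rho)\le D(\rho)$. By convexity of $D$,
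\begin{equation}\label{eq:entropy}
D(\rho_k)-D(\rho_{k+1})\ge\frac1{2N}\sum_i\big(D(\rho)-D(\bar\rho_i)\big).
\end{equation}
Write $\rho=(1+u)\bar\rho_i$. Under $R_i$ the function $u$ is odd, while $\bar\rho_i$ and $\mu$ are invariant. Hence
\begin{align*}
D(\rho)-D(\bar\rho_i)&=\int\rho\log(1+u)\\
&=\frac12\int\bar\rho_i\,\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big]\ge\frac12\int\bar\rho_i\,u^2 .
\end{align*}
With $u_+=\max\{u,0\}$ we have $q_{k,i}=2u_+/(1+u)$, so
\[
\int\rho\,q_{k,i}^2\le4\int\bar\rho_i\,u_+^2=2\int\bar\rho_i\,u^2\le4\big(D(\rho)-D(\bar\rho_i)\big).
\]
Insert this in \eqref{eq:entropy} and sum over $k$. The left side of \eqref{eq:budget} is then at most $8ND(\rho_0)=4N\|X_0\|^2$. \hfill$\square$

\subsection{The accelerated algorithm}\label{sec:algo}

Algorithm \ref{algo} simulates $t=\lceil24\kappa\rceil\le25\kappa$ rounds of the thinned chain $Y$ and makes the SGD iterate $X$ copy its moves. The noise enters only $Y$, which serves to choose the learning rates. Rounds in which the chain stays put use no SGD iteration.

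\begin{algorithm}[htb]
\caption{Stable learning rates that halve the error}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} isotropic batches $A_i=L_iP_i$, and $X_0$ scaled as in \eqref{eq:scale}
\STATE Set $X=X_0$ and $Y=X_0+\xi$
\FOR{$k=0,\dots,t-1$}
\STATE Set $p_i=q_{k,i}(Y)/(4N)+1/(2\kappa)$ for all $i$, and $p=\sum_ip_i$
\STATE With probability $1-p$, skip the rest of this round
\IF{batches can be selected}
\STATE Select batch $i$ with probability $p_i/p$
\ELSE
\STATE Draw batches until one is accepted, accepting $i$ with probability $p_i/\max_jp_j$; rejected batches get the learning rate $0$
\ENDIF
\STATE With probability $q_{k,i}(Y)/(4Np_i)$, use $h=2/L_i$: \ $X\leftarrow R_iX$, $Y\leftarrow R_iY$
\STATE Otherwise use $h=1/L_i$: \ $X\leftarrow Q_iX$, $Y\leftarrow Q_iY+P_i\xi$
\ENDFOR
\STATE Use the learning rate $0$ from then on
\end{algorithmic}
\end{algorithm}

\medskip
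\noindent{\bf Proof of the upper bounds:}
All steps are stable by \eqref{eq:convex}. In both variants, a round makes a move with batch $i$ with probability $p_i$, so $Y$ is the thinned chain. Let $\tau$ be the number of SGD iterations used by the $t$ rounds.

We first bound the final error. The difference $Y-X$ has mean square $d\le NM$ at the start. A reflection preserves its norm. A refresh replaces it by $Q_i(Y-X)+P_i\xi$, which adds at most $M$ to its squared norm on average. Hence
\[
\E\|Y_t-X_\tau\|^2\le NM+t\,\frac{NM}{2\kappa}\le16NM .
\]
Lemmas \ref{lem:decay} and \ref{lem:thin} give $\E\|Y_t\|\le(\frac43e^{-6})^{1/2}\|X_0\|+\sqrt d\le\frac1{16}\|X_0\|+\sqrt{NM}$. By \eqref{eq:scale},
\[
\E\|X_\tau\|\le\tfrac1{16}\|X_0\|+5\sqrt{NM}=\tfrac18\|X_0\| .
\]

We next count the iterations. With selected batches, a round uses $p$ iterations on average. By Cauchy--Schwarz, \eqref{eq:budget} and $N\le\kappa$,
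\[
\E\tau=\frac1{4N}\sum_{k<t}\sum_i\E\,q_{k,i}(Y_k)+\frac{tN}{2\kappa}\le\tfrac12\sqrt t\,\|X_0\|+13N\le213\sqrt{NM\kappa}.
\]
With random batches, a round is carried out with probability $p$, and each draw is then accepted with probability $p/(N\max_ip_i)$. A round therefore uses $N\max_ip_i$ iterations on average. Since $\max_iq_{k,i}^2\le\sum_iq_{k,i}^2$,
\[
\E\tau=\frac14\sum_{k<t}\E\max_iq_{k,i}(Y_k)+\frac{tN}{2\kappa}\le\tfrac12\sqrt{tN}\,\|X_0\|+13N\le213\,N\sqrt{M\kappa}.
\]
In either case, $\mathbb P(\tau>n)\le1/4$ as soon as $n\ge4\E\tau$. The steps \eqref{eq:convex} never increase the norm, so $\E\|X_n\|\le(\frac18+\frac14)\|X_0\|$ for such $n$. Together with \eqref{eq:plain}, this completes the proof of theorem \ref{thm:main}. \hfill$\square$

\begin{remark}
The proofs give somewhat more than the statement.
\begin{enumerate}
\item Restarting the rule gives $\E\|X_n\|\le\varepsilon\|X_0\|$ with the upper bounds multiplied by $\lceil\log_2(1/\varepsilon)\rceil$, for any $\varepsilon\in(0,1)$.
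\item Inequality \eqref{eq:progress} holds for every realization. The lower bounds therefore apply to rules that know all future batches.
\item The lower bounds for random batches only use that each $\gamma_n$ is uniform. They also hold when the order of the $N$ batches is reshuffled at every epoch.
\end{enumerate}
\end{remark}

\subsection{Batches with two curvatures}\label{sec:aniso}

Algorithm \ref{algo} relies on reflections, which lose no norm. If a batch has two distinct nonzero curvatures, a nontrivial stable step loses norm unless the gradient is an eigenvector. Two batches with misaligned eigenvectors can then trap the iterates in a narrow cone where all gradients are small.

\begin{theorem}[No acceleration in dimension three]\label{thm:aniso}
There is an absolute constant $C$ with the following property. Let $N\ge2$, $0<\eta\le1/2$ and $\kappa\ge C\eta^{-4}$. There are a problem of $\Qcal(N,2,\kappa)$ on $\R^3$, whose batch Hessians all have the eigenvalues $1$, $1-\eta$ and $0$, and a point $X_0\ne0$, such that every sequence of batches and of stable steps satisfies
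\[
\|X_n\|\ge\exp\Big(-\frac{Cn}{\eta^4\kappa}\Big)\|X_0\|\qquad\text{for all }n\ge0 .
\]
\end{theorem}

Take $\eta=1/2$ and compare with \eqref{eq:plain}. For $N,M\ge2$, $\kappa\ge16C$ and $\varepsilon\le1/2$, the best stable rule on $\Qcal(N,M,\kappa)$ needs $\Theta(\kappa\log(1/\varepsilon))$ iterations in the worst case to reach relative error $\varepsilon$.

\medskip
\noindent{\bf Proof:}
Put $\theta=\sqrt{18/\kappa}$, $\lambda=1-\eta$ and $\Lambda=C_0\eta^{-2}$, where the absolute constant $C_0\ge100$ is fixed below. We take $C=1152\,C_0^2$, so that $\Lambda\theta\le1/8$. With $u=\cos\theta\,e_1+\sin\theta\,e_3$, define
\[
a_1=e_1,\quad b_1=e_2,\quad a_2=\frac{u+e_2}{\sqrt2},\quad b_2=\frac{u-e_2}{\sqrt2},\qquad A_i=a_ia_i^T+\lambda\,b_ib_i^T .
\]
The projectors $\Pi_i$ on the ranges of the $A_i$ satisfy $\|\Pi_1-\Pi_2\|\le\theta$ and $\Pi_1+\Pi_2\succeq(1-\cos\theta)I\succeq\frac13\theta^2I$. Use $A_1$ for $\lceil N/2\rceil$ batches and $A_2$ for the others. The mean Hessian is at least $\frac16(\Pi_1+\Pi_2)\succeq I/\kappa$, as required.

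\emph{A Lyapunov function.} For $X=(x_1,x_2,x_3)$ and $i=1,2$, let
\[
r_i=\|\Pi_iX\|,\quad w_i=2\langle a_i,X\rangle\langle b_i,X\rangle,\quad \sigma=w_1^2+w_2^2,\quad W=\frac{w_2^2r_1^2+w_1^2r_2^2}{\sigma},
\]
with $W=r_1^2$ where $\sigma=0$. The function $W$ is homogeneous of degree two and lies between $r_1^2$ and $r_2^2$. Since $w_1=2x_1x_2$ and $w_2=x_1^2-x_2^2+(r_2^2-r_1^2)$, we have
\begin{equation}\label{eq:geometry}
|r_1-r_2|\le\theta\|X\|,\qquad \sqrt\sigma\ge r_1^2-|r_2^2-r_1^2| .
\end{equation}

Consider a stable step $X'=X-hA_iX$ with $\|X\|=1$ and $r:=r_i(X)>0$; if $r=0$ nothing moves. A prime will denote a value at $X'$. With $m_l=\langle A_i^lX,X\rangle$, condition \eqref{eq:hopt} reads $h\le2m_3/m_4$, and in particular $h\le4$. Expanding gives $m_1m_4-m_2m_3=\frac14\lambda(1+\lambda)\eta^2w_i^2$. As $m_4\le r^2$, the decrease $\Delta:=1-\|X'\|^2=r^2-(r_i')^2$ satisfies
\begin{equation}\label{eq:dissipation}
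\Delta=h(2m_1-hm_2)\ge2h\,\frac{m_1m_4-m_2m_3}{m_4}\ge\frac{h\eta^2w_i^2}{4r^2}.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
r\ge\Lambda\theta\quad\Longrightarrow\quad W'\le W-\Delta/2 .
\end{equation}
Let $j$ be the other index and $\psi=r_j^2-r_i^2$. At both $X$ and $X'$ we have $r_i\le r$, $r_j\le2r$ and $|W-r_i^2|\le|\psi|\le3\theta r$. If $r_i'\le r/2$, then $\Delta\ge\frac34r^2$, so $W'-W\le-\Delta+6\theta r\le-\Delta/2$.

Suppose now that $r_i'>r/2$. Since $\theta\le r/100$, \eqref{eq:geometry} gives $\sigma,\sigma'\ge r^4/25$. From $\|X'-X\|\le hr$ we get $|\psi'-\psi|\le2h\theta r$ and $|w_l'-w_l|\le4hr^2$ for $l=1,2$. As $|w_l|\le4r^2$ at both points, $|\sigma'-\sigma|\le64hr^4$. The function $G=\psi/\sigma$ therefore satisfies
\[
|G'|=O(\theta/r^3),\qquad |G'-G|=O(h\theta/r^3),
\]
with absolute constants. Moreover $w_i'=(1-h)(1-\lambda h)w_i$, so $|(w_i')^2-w_i^2|=O(hw_i^2)$. Now $W=r_i^2+w_i^2G$. For an absolute constant $C_1$, and using \eqref{eq:dissipation},
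\[
W'-W\le-\Delta+C_1\frac{h\theta w_i^2}{r^3}\le-\Delta+\frac{4C_1\theta}{\eta^2r}\Delta\le-\Delta+\frac{4C_1}{C_0}\Delta .
\]
The choice $C_0=\max\{100,8C_1\}$ proves \eqref{eq:claim}.

\emph{An invariant cone.} Let $\Gamma=\{X:W(X)\le9\Lambda^2\theta^2\|X\|^2\}$. It contains $X_0=e_3$. Take a stable step from a unit vector of $\Gamma$. If $r\ge\Lambda\theta$, then \eqref{eq:claim} and $9\Lambda^2\theta^2\le1/2$ give $W'\le9\Lambda^2\theta^2(1-\Delta)$. If $r<\Lambda\theta$, then $W'\le(r+\theta)^2\le4\Lambda^2\theta^2$, while $\|X'\|^2\ge1-r^2\ge1/2$. In both cases $X'\in\Gamma$, so all iterates stay in $\Gamma$.

On $\Gamma$ both $r_1$ and $r_2$ are at most $4\Lambda\theta\|X\|$, by \eqref{eq:geometry}. Hence
\[
\|X_{n+1}\|^2\ge(1-16\Lambda^2\theta^2)\|X_n\|^2\ge e^{-32\Lambda^2\theta^2}\|X_n\|^2 .
\]
Since $16\Lambda^2\theta^2\le C/(\eta^4\kappa)$, the theorem follows. \hfill$\square$

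\begin{remark}
In this example, dropping the criterion restores acceleration without any momentum. For $\omega\in\{1,2\}$, the polynomial $\pi(z)=1-\omega+\omega(1-z)(1-z/\lambda)$ has $\pi(0)=1$ and two positive roots. Two steps with the Hessian $A_i$, at learning rates inverse to these roots, apply $\pi(A_i)=I-\omega\Pi_i$. Each move of algorithm \ref{algo} for the pair $\Pi_1,\Pi_2$ can thus be reproduced with at most six random draws on average. This halves the expected error in $O(\sqrt\kappa)$ iterations on average.
\end{remark}

\section{Discussion}\label{sec:discussion}

The table collects the worst-case orders of the number of iterations needed to halve the error, for $N\ge3$, $M\ge2$ and $\kappa$ above an absolute constant.

\begin{center}
\begin{tabular}{lll}
\hline
Batches & Method & Iterations\\
\hline
general & best stable rule, any sampling & $\Theta(\kappa)$\\
isotropic & best stable rule, random batches & $\Theta(\min\{\kappa,N\sqrt{M\kappa}\})$\\
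isotropic & best stable rule, selected batches & $\Theta(\min\{\kappa,\sqrt{NM\kappa}\})$\\
isotropic & momentum, random batches \cite{ghrs} & $O(\sqrt{N\kappa})$\\
\hline
\end{tabular}
\end{center}

For large $\kappa$ and isotropic batches, stable learning rates lose a factor $\sqrt M$ against the momentum bound when they can select the batches, and a further factor $\sqrt N$ when they cannot. The lower bounds apply to SGD-G2 and to any change of its update policy that keeps the criterion \eqref{eq:stable}.

All results concern consistent least squares with a fixed partition into batches. Algorithm \ref{algo} shows that the lower bounds cannot be raised, but it evaluates the mixtures $\rho_k$, and we do not know an inexpensive rule with the same guarantee. Two other questions remain open: the order of $\Tr$ for $M=1$ and $\kappa\gg N^2$, and whether the factor $\log(1/\varepsilon)$ is necessary in the accelerated regime.

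\end{document}
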